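# Streaming Loop-Closure Selection under Marginal Decay in Graph-SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract—** A SLAM system with bounded memory must discard loop-closures before it knows their value, because later backbone edges can make a stored closure redundant. We ask how much memory is needed to select $k$ closures whose log-determinant gain over the *final* backbone is within a constant factor of the hindsight optimum. The answer depends on $b$, the number of existing poses that may still receive backbone edges. Suppose that these poses and a bound $T$ on the stream length are known. For the weighted-Laplacian objective, we give a deterministic one-pass policy with ratio $1/10-\varepsilon$ that stores $kb^2(\varepsilon^{-1}\log T)^{O(1)}$ closures, for arbitrary weights and arrival order. Our lower bounds hold for sliding-window backbones with unrestricted weights. Every constant ratio requires $\Omega(kb)$ slots, and $b^{2-o(1)}$ slots if the policy is deterministic, so neither exponent can be reduced for deterministic policies. When the optimal gain is small, our policy is nearly optimal, and any fixed ratio above $1/3$ requires $\Omega(kb^2)$ slots. For the Fisher information matrix with arbitrarily anisotropic $2\times2$ blocks, a constant ratio requires memory exponential in $b$.

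## I. Introduction

A pose graph consists of a backbone of measurements that are always kept, together with loop-closures that compete for a limited budget. A standard score for a set of closures is the log-determinant of the reduced weighted Laplacian, a surrogate for D-optimality [2], [3]. Offline, greedy selection achieves a $1-1/e$ fraction of the best gain over the backbone [2], [4].

Vafaee and Khan [1] introduced the streaming problem and identified its distinctive difficulty: the backbone keeps growing, so the marginal value of a closure can decay after the decision about it has been made. Adapting the preemptive rule of [5], they proved a $1/4$ guarantee with $k$ slots. They also asked for guarantees that account explicitly for backbone growth and marginal decay.

Two observations motivate our formulation of that question. First, the guarantee in [1] is measured from the backbone at the *first* closure arrival. If the backbone alone later adds $D$ to the log-determinant and the best closures add $g^*$, then the empty set meets the guarantee whenever $D\ge g^*/3$. To measure the selection itself, one must subtract the final backbone.

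Second, a single odometry chain causes no decay at all (Lemma 1). Decay occurs when new backbone edges create cycles. This happens when a sliding window ties each pose to several predecessors, when absolute position fixes are kept, or when robots keep their rendezvous measurements. In these systems only a few existing poses can receive further backbone edges. We call them the *frontier* and bound their number by $b$.

Existing streaming results do not cover this setting. For a fixed monotone submodular function, sieve methods achieve $1/2-\varepsilon$ [6], [7], which is optimal for general functions [8]. Deletion-robust methods tolerate the loss of a bounded number of elements [8], [9], whereas one backbone edge can devalue arbitrarily many closures. Composable core-sets for determinants lose a factor $k^{O(k)}$ [10], which gives no relative guarantee on the logarithmic gain. To our knowledge, no bounded-memory constant-factor guarantee was known for the gain over the final backbone.

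**Contributions:**

- We give a deterministic one-pass policy with a constant-factor guarantee on this gain, using $kb^2$ slots up to logarithmic factors (Theorem 1).
- We show that linear dependence on $k$ and, for deterministic policies, nearly quadratic dependence on $b$ are necessary. With exactly $k$ slots, no policy has ratio above $1/(b-1)$ (Theorem 2).
- We show that the Laplacian structure is essential. With matrix-valued edge information, the required memory is exponential in $b$ (Theorem 3).

For a small example, take $k=1$ and three frontier poses $x,y,z$ that the backbone joins only weakly. Closures $xy$ and $yz$ arrive, and a policy with one slot drops one of them. A precise backbone edge then joins the endpoints of the closure that was kept. That closure is now almost worthless, while the dropped one is still useful.

## II. Preliminaries and Problem Definition

### A. Notation

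Sets are sans-serif, graphs are calligraphic, and vectors and matrices are bold. Logarithms are natural. A *network* $\mathcal G$ is a connected multigraph with positive edge weights and Laplacian $\mathbf L$. A *demand* is a vector on the poses whose entries sum to zero. We pad vectors with zeros when poses are added. Demands carry the inner product

$$\langle\mathbf d,\mathbf d'\rangle_{\mathcal G}=\mathbf d^\top\mathbf L^{+}\mathbf d'.$$

Thus $\|\mathbf 1_u-\mathbf 1_v\|_{\mathcal G}^2$ is the effective resistance between $u$ and $v$. A closure $e=(u,v)$ of weight $w(e)$ has demand $\mathbf d_e=\sqrt{w(e)}(\mathbf 1_u-\mathbf 1_v)$.

### B. Electrical Facts

We use three standard facts [11], [12].

**(F1)** The squared norm of a demand is the least energy of a flow that meets it. In particular, enlarging the network cannot increase the norm.

**(F2)** Adding a set $\mathsf A$ of closures to $\mathcal G$ increases the log-determinant of the reduced Laplacian by $\log\det(\mathbf I+\mathbf K)$, where $\mathbf K$ is the Gram matrix of their demands. This increase lies between

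$$\log\Big(1+\sum_{e\in\mathsf A}\|\mathbf d_e\|_{\mathcal G}^2\Big)\quad\text{and}\quad\sum_{e\in\mathsf A}\log\big(1+\|\mathbf d_e\|_{\mathcal G}^2\big).$$

**(F3)** The Schur complement of $\mathbf L$ onto a set $\mathsf Z$ of poses is the Laplacian of a network on $\mathsf Z$. It preserves inner products of demands supported on $\mathsf Z$.

### C. Problem Statement: Gain over the Final Backbone

Closures $e_1,\dots,e_T$ arrive in arbitrary order. At step $t$, the policy sees the backbone $\mathcal B_t$ on the poses $\mathsf V_t$, and $e_t$ joins any two distinct poses of $\mathsf V_t$. After the last arrival the backbone may grow once more, to $\mathcal B_{T+1}$.

**Assumption 1.**

**(C1)** The backbones $\mathcal B_1\subseteq\dots\subseteq\mathcal B_{T+1}$ are networks.

**(C2)** At step $t$ the policy is given a frontier $\mathsf F_t\subseteq\mathsf V_t$ with $1\le|\mathsf F_t|\le b$. The set $\mathsf F_t\cup(\mathsf V_{t+1}\setminus\mathsf V_t)$ contains $\mathsf F_{t+1}$ and both endpoints of every edge of $\mathcal B_{t+1}$ that is not in $\mathcal B_t$.

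**(C3)** The policy knows $k$ and $T\ge\max\{k,2\}$. An upper bound can be used in place of $T$.

We take $\mathsf F_{T+1}$ to be any single pose of $\mathsf F_T$. A *sliding window of width $b$* is the special case in which consecutive poses are joined, backbone edges span at most $b$ pose indices, and the frontier consists of the latest $b$ poses. An odometry chain has $b=1$.

Let $f_t(\mathsf S)$ be the log-determinant of the reduced Laplacian of $\mathcal B_t+\mathsf S$, and define

$$g(\mathsf S)=f_{T+1}(\mathsf S)-f_{T+1}(\varnothing),\qquad g^*=\max_{|\mathsf S|\le k}g(\mathsf S).\tag{1}$$

**Formal Problem Statement.** As in [1], the backbone is stored separately. The policy keeps at most $M$ closures after each arrival and cannot recover a discarded one. After seeing $\mathcal B_{T+1}$, it returns a set $\widehat{\mathsf S}$ of at most $k$ stored closures. It has *ratio* $\alpha$ if $\mathbb E\,g(\widehat{\mathsf S})\ge\alpha g^*$ on every stream.

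### D. The Settled Part of a Closure

Fix a set $\mathsf S$ of closures that have arrived by step $t$, called the *reference set*. Write $\mathcal H_s=\mathcal B_s+\mathsf S$ for $s\ge t$, and let $\mathbf L$ be the Laplacian of $\mathcal H_t$. Let $\boldsymbol\Gamma_t$ be the inverse of its principal submatrix on $\mathsf V_t\setminus\mathsf F_t$, padded with zeros. Define

$$\mathbf P_t=\mathbf I-\mathbf L\boldsymbol\Gamma_t,\qquad \sigma_t(e)=\big(\mathbf d_e^\top\boldsymbol\Gamma_t\mathbf d_e\big)^{1/2}.$$

Both can be computed at step $t$. Lemma 1 in Appendix A shows that, for all $s\ge t$,

$$\|\mathbf d_e\|_{\mathcal H_s}^2=\sigma_t(e)^2+\|\mathbf P_t\mathbf d_e\|_{\mathcal H_s}^2.\tag{2}$$

The first term is *settled*: no later backbone edge can reduce it. The second comes from a demand on the frontier and can decay arbitrarily close to zero.

## III. A One-Pass Algorithm under Marginal Decay

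The policy accepts a closure once its settled part exceeds a threshold, and it compresses the closures whose value is still undecided. The parallel thresholds come from [6], and the bucket hierarchy is the merge-and-reduce technique [13]. The compression rests on a packing bound that we derive from Foster's identity [14].

Fix $\varepsilon\in(0,1/10)$, and set $L=\lceil\log_2T\rceil$ and $\eta=\varepsilon/L$.

### A. Compressing Undecided Closures

The routine $\mathrm{Reduce}(\mathsf X,\tau,q)$ is called at step $t$ on a set $\mathsf X$ whose members satisfy $\sigma_t(e)^2\le\tau$. All norms in it are taken in $\mathcal H_t$.

1. Scan the endpoints of $\mathsf X$ in nondecreasing order of $\rho(u)=\boldsymbol\Gamma_t(u,u)$. Assign $u$ to an existing center $c$ with $\|\mathbf P_t(\mathbf 1_u-\mathbf 1_c)\|^2\le\eta^4\rho(u)/16$. If there is none, make $u$ its own center.
2. Label each $e=(u,v)$ by $\lfloor\sigma_t(e)/(\eta\sqrt\tau)\rfloor$, read as $0$ when $\tau=0$. If $\|\mathbf P_t\mathbf d_e\|>\eta\sqrt\tau$, append the ordered pair of centers of $u$ and $v$ to the label.
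3. For each label, keep the $q$ closures of largest weight, or all of them if there are fewer. Discard the rest.

### B. A Sieve with a Frozen Reference Set

Changing the reference set changes the geometry in which the compression errors were measured. Algorithm 1 therefore works in *phases*, during each of which the reference set is fixed. When a phase ends, its surviving closures are archived and never compressed again.

A small threshold needs about $1/\tau$ closures per label, but it allows about $\varepsilon/\tau$ acceptances per phase. These two effects cancel, which keeps the memory linear in $k$.

**Algorithm 1** Frontier sieve with threshold $\tau>0$

```
p ← min{k, ⌈ε/τ⌉};  q ← min{k, ⌈1/τ⌉}
A ← ∅ (accepted);  S ← ∅ (reference);  R ← ∅ (archive)
for t = 1, ..., T+1 do
    if t ≤ T then put e_t in a new bucket of level 0
    while a bucket holds e with σ_t(e)² > τ in B_t + S do
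        move e to A
        if |A| = k then return A
        if |A \ S| = p then                      (start a new phase)
            S ← A; move all bucket contents to R; delete the buckets
    while two buckets X, X' have the same level j do
        replace them by the bucket Reduce(X ∪ X', τ, q) of level j+1
while |A| < k and a stored f ∉ A has ‖d_f‖² > τ in B_{T+1} + A do
    add f to A                                   (completion)
return A
```

### C. Choosing the Threshold

The full policy maintains a *seed*. This is a bucket hierarchy with $\mathsf S=\varnothing$ that accepts nothing and merges by $\mathrm{Reduce}(\cdot,\tau_t,k)$. Starting from $\tau_0=0$, each step $t\le T+1$ proceeds as follows.

1. Let $\tau_t$ be the maximum of $\tau_{t-1}$ and the values $\sigma_t(e)^2$, over the seed's closures and the new arrival, if any. Put $\Lambda_t=\log(1+\tau_t)$.
2. Keep one sieve, with threshold $\tau=e^\lambda-1$, for each integer power $\lambda$ of $1+\varepsilon$ in $[\Lambda_t/(20k),\Lambda_t]$. A new sieve starts from a copy of the seed's buckets as they stood after step $t-1$.
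3. Execute step $t$ in the seed and in every unfinished sieve.

The final candidates are the outputs of the sieves, together with the $k$ stored closures of largest norm in $\mathcal B_{T+1}$. The policy returns the candidate $\widehat{\mathsf S}$ with the largest gain.

**Theorem 1 (Approximation guarantee).** *Under Assumption 1, this deterministic one-pass policy stores $O\big(kb^2(\varepsilon^{-1}\log T)^{11}\big)$ closures, and:*

*(i) On every stream, $g(\widehat{\mathsf S})\ge(1/10-\varepsilon)\,g^*$.*

*(ii) If $g^*\le\varepsilon/2$, then $g(\widehat{\mathsf S})\ge(1-5\varepsilon)\,g^*$.*

The proof is in Appendix B. The memory bound is independent of the weights and of the number of poses. Each step uses a number of real operations polynomial in the sizes of the backbone and the buffer. We have not optimized the logarithmic factor, which is too large for direct practical use. For $b=1$ the objective is static, and ordinary sieves [6], [7] give the better ratio $1/2-\varepsilon$.

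## IV. Memory Lower Bounds

The following bounds allow unlimited computation and side information. Only the number of closures still available for selection is restricted. The constructions use weights of widely different magnitudes.

**Theorem 2 (Laplacian objective).** *Consider sliding windows of width $b\ge2$ with unrestricted positive weights.*

*(i) Every policy with $M$ slots, randomized or not, has ratio at most*

$$\min\Big\{\frac{M}{k(b-1)},\ \frac13+\frac{M}{k\lfloor b^2/4\rfloor}\Big\}.$$

*This holds already on streams with $T\le kb^2$ and arbitrarily small $g^*$.*

*(ii) Fix $\delta>0$ and an integer $h\ge2$. For all sufficiently large $b$ and all $k$, every deterministic policy with $M\le b^{2-\delta}$ has ratio at most $1/h$, already on streams with $T\le kb^{2h}$.*

By part (i), $k$ slots cannot give ratio $1/4$ for the gain (1) once $b\ge6$. Part (i) also shows that the memory in Theorem 1(ii) is optimal up to logarithmic factors.

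Part (ii) concerns arbitrarily small constant ratios. For $k=1$ its streams have $\log T=O(\log b)$. Hence no deterministic constant-factor policy can replace $b^2$ by $b^{2-\delta}$ in Theorem 1, even with a larger power of $\log T$.

We next replace the Laplacian by the Fisher information matrix of [1]. Each edge $e$ now contributes $\mathbf q_e\mathbf q_e^\top\otimes\boldsymbol\Phi_e$, where $\mathbf q_e$ is its reduced incidence vector and $\boldsymbol\Phi_e\succ\mathbf 0$. We define $f_t$ and $g$ from the log-determinant of the sum of these contributions.

**Theorem 3 (Fisher information objective).** *Consider sliding windows of width $b\ge4$ with arbitrary positive definite $2\times2$ blocks $\boldsymbol\Phi_e$. Every policy with ratio $\alpha\in(0,1]$, randomized or not, needs*

$$M\ge\frac{\alpha k}{2}\,\big\lfloor e^{\alpha(b-3)/8}\big\rfloor .$$

*On the hard streams, this is an $\alpha/2$ fraction of all closures.*

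Strongly anisotropic edges can form linear combinations of the frontier coordinates, which produces exponentially many nearly orthogonal closures. Scalar weights cannot do this, by Lemma 2. Appendices C and D prove Theorems 2 and 3.

## V. Conclusion and Future Directions

For the Laplacian objective, a constant fraction of the optimal gain over the final backbone can be secured in one pass with $kb^2$ slots, up to logarithmic factors. Each exponent is optimal for deterministic policies. For unrestricted Fisher information blocks, the required memory is exponential in $b$.

Three questions remain open.

1. We proved the full product $kb^2$ necessary only for ratios above $1/3$, which our policy is shown to reach only when the gain is small. For small constant ratios, randomization or large $k$ may allow less memory.
2. We do not know the best ratio attainable with $kb^2$ slots, or whether the dependence on $T$ can be removed.
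3. Theorem 3 does not settle the case of bounded anisotropy.

## Appendix

### A. Properties of the Settled Part

**Lemma 1 (Settled part).** *For every $s\ge t$, the map $\mathbf P_t$ is the orthogonal projection, in $\mathcal H_s$, onto the demands that vanish on $\mathsf V_t\setminus\mathsf F_t$. Moreover,*

$$\|\mathbf d-\mathbf P_t\mathbf d\|_{\mathcal H_s}^2=\mathbf d^\top\boldsymbol\Gamma_t\mathbf d.$$

*If $|\mathsf F_t|=1$, inner products of demands on $\mathsf V_t$ do not change after step $t$.*

*Proof:* By (C2), the Laplacian columns indexed by $\mathsf V_t\setminus\mathsf F_t$ do not change after step $t$. For $\boldsymbol\varphi=\boldsymbol\Gamma_t\mathbf d$, the demand $\mathbf L\boldsymbol\varphi$ is therefore the same in every $\mathcal H_s$. It agrees with $\mathbf d$ on $\mathsf V_t\setminus\mathsf F_t$, so $\mathbf P_t\mathbf d$ vanishes there.

For any demand $\mathbf d'$ that vanishes there, $\langle\mathbf L\boldsymbol\varphi,\mathbf d'\rangle=\boldsymbol\varphi^\top\mathbf d'=0$. Also, $\|\mathbf L\boldsymbol\varphi\|^2=\boldsymbol\varphi^\top\mathbf L\boldsymbol\varphi=\mathbf d^\top\boldsymbol\Gamma_t\mathbf d$.

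If $\mathbf d$ is supported on $\mathsf V_t$, then $\mathbf P_t\mathbf d$ is supported on $\mathsf F_t$. A demand on a single pose is zero, which proves the last claim. ■

In particular, (2) holds and $\mathbf P_{T+1}$ is zero on demands. By (F2), gains never decay on an odometry chain.

### B. Proof of Theorem 1

Call $f$ a *substitute* for $e$ at step $t$ if, for some $\theta\in[0,1]$,

$$\|\mathbf P_t(\mathbf d_e-\theta\mathbf d_f)\|_{\mathcal H_t}\le\eta\sqrt\tau,\qquad \sigma_t(e)\le\sigma_t(f)+\eta\sqrt\tau,\qquad \sigma_t(f)\le\sqrt\tau.\tag{3}$$

These conditions remain true when $\tau$ is increased.

**Lemma 2 (Compression).** *Reduce uses at most $N=O(b^2\eta^{-9})$ labels. Each closure that it discards has $q$ distinct substitutes among those that it keeps.*

*Proof:* We work in $\mathcal H_t$ and drop the subscript $t$. By the maximum principle,

$$0\le\boldsymbol\Gamma(u,v)\le\min\{\rho(u),\rho(v)\}.$$

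*Number of centers.* Let $\mathsf Z$ be the set of centers, and write $\mathbf z_{uv}=\mathbf 1_u-\mathbf 1_v$. By the scanning order, distinct centers satisfy

$$\|\mathbf P\mathbf z_{uv}\|^2>\eta^4\big(\rho(u)+\rho(v)\big)/32.$$

Lemma 1 then gives

$$\|\mathbf z_{uv}\|^2\le\|\mathbf P\mathbf z_{uv}\|^2+\rho(u)+\rho(v)\le33\eta^{-4}\|\mathbf P\mathbf z_{uv}\|^2.\tag{4}$$

Let $\mathbf L_{\mathsf Z}$ be the Schur complement onto $\mathsf Z$, with edge weights $c_{uv}\ge0$. By (F3), every demand $\mathbf d$ on $\mathsf Z$ satisfies

$$\sum_{\{u,v\}}c_{uv}\langle\mathbf d,\mathbf z_{uv}\rangle^2=\mathbf d^\top\mathbf L_{\mathsf Z}^+\mathbf L_{\mathsf Z}\mathbf L_{\mathsf Z}^+\mathbf d=\|\mathbf d\|^2.$$

Hence $\boldsymbol\Pi=\sum c_{uv}\langle\cdot,\mathbf z_{uv}\rangle\mathbf z_{uv}$ is the orthogonal projection onto the demands on $\mathsf Z$. In $\mathcal H_t$, the projection $\mathbf P$ has rank $|\mathsf F_t|-1$. Taking traces,

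$$\sum c_{uv}\|\mathbf z_{uv}\|^2=|\mathsf Z|-1,\qquad \sum c_{uv}\|\mathbf P\mathbf z_{uv}\|^2=\operatorname{tr}(\mathbf P\boldsymbol\Pi)\le b-1.$$

The first equality is Foster's identity [14]. Together with (4), these give $|\mathsf Z|\le33b\eta^{-4}$. There are at most $(1+1/\eta)(1+|\mathsf Z|^2)$ labels, as claimed.

*Endpoints are close to the frontier.* Let $e=(u,v)$ have weight $w$ and satisfy $\|\mathbf P\mathbf d_e\|>\eta\sqrt\tau$. Put

$$\gamma=\boldsymbol\Gamma(u,v),\qquad r_u=\rho(u)-\gamma,\qquad r_v=\rho(v)-\gamma.$$

These numbers are nonnegative, and $w(r_u+r_v)=\sigma(e)^2\le\tau$.

Suppose $\gamma>0$, so that $u,v\notin\mathsf F_t$. In the Schur complement onto $\mathsf F_t\cup\{u,v\}$, the block on $\{u,v\}$ is the inverse of the corresponding block of $\boldsymbol\Gamma$. That network therefore has an edge $uv$ of resistance

$$\frac{\rho(u)\rho(v)-\gamma^2}{\gamma}=r_u+r_v+\frac{r_ur_v}{\gamma}.$$

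This bounds the effective resistance between $u$ and $v$. By (2),

$$\eta^2\tau<\|\mathbf P\mathbf d_e\|^2\le\frac{wr_ur_v}{\gamma}\le\frac{\tau^2}{4w\gamma}.$$

Thus $w\gamma\le\tau/(4\eta^2)$, which also holds when $\gamma=0$. It follows that $w\rho(u)$ and $w\rho(v)$ are at most $\tau+\tau/(4\eta^2)\le\tau/\eta^2$.

*Substitutes.* Let $c,c'$ be the centers of $u,v$. The last bound and the assignment rule give

$$\big\|\mathbf P\mathbf d_e-\sqrt w\,\mathbf P(\mathbf 1_c-\mathbf 1_{c'})\big\|\le\eta\sqrt\tau/2.\tag{5}$$

Now let $e$ be any discarded closure, and let $f$ be one of the $q$ kept closures with the same label. If the label contains a pair of centers, take $\theta=\sqrt{w(e)/w(f)}\le1$ and apply (5) to both closures. Otherwise take $\theta=0$. This proves the first condition in (3). The second follows from the common label, and the third is the input condition of Reduce. ■

The next lemma controls repeated compression while the frontier moves.

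**Lemma 3 (Permanent substitutes).** *Suppose a sieve discards $e$ in a phase with reference set $\mathsf S$, and let $\mathcal H=\mathcal B_{T+1}+\mathsf S$. There are $q$ distinct closures $f$ that the sieve never discards, and numbers $\theta_f\in[0,1]$, such that*

$$\|\mathbf d_e-\theta_f\mathbf d_f\|_{\mathcal H}\le(2+3\varepsilon)\sqrt\tau,\tag{6}$$

$$\|\mathbf d_e\|_{\mathcal H}\le\|\mathbf d_f\|_{\mathcal H}+2\varepsilon\sqrt\tau.\tag{7}$$

*Discards inherited from the seed count as part of the first phase. The statement also holds for the seed, with $q=k$ and any $\tau\ge\tau_{T+1}$.*

*Proof:* A sieve created at step $t$ has $\lambda>\Lambda_{t-1}$, since both ends of the threshold interval are nondecreasing. Its inherited discards were therefore made with smaller thresholds, reference set $\varnothing$, and $k\ge q$ substitutes. So Lemma 2 supplies (3) for them too.

Consider the $q$ substitutes for $e$. If one of them is later discarded, pass to its substitutes, and repeat. Each repetition moves to a higher bucket level. The process stays in one phase, because accepted and archived closures are never discarded. It ends with $q$ distinct closures $f$ that are never discarded. Each is reached by a chain

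$$e=a_0,\ a_1,\ \dots,\ a_m=f,\qquad m\le L,$$

where $a_i$ is a substitute for $a_{i-1}$ at step $t_i$, with coefficient $\theta_i$, and $t_1\le\dots\le t_m$.

We now take all norms in $\mathcal H$, where (3) still holds by (F1). For $s\ge t$, the range of $\mathbf P_s$ lies in the range of $\mathbf P_t$. Hence $\mathbf P_t-\mathbf P_s$ is an orthogonal projection, and

$$\sigma_s(a)^2=\sigma_t(a)^2+\|(\mathbf P_t-\mathbf P_s)\mathbf d_a\|^2.\tag{8}$$

Take $t=t_i$. By (3) and $\theta_i\le1$, each of the two quantities squared on the right of (8) is at most $\eta\sqrt\tau$ larger for $a_{i-1}$ than for $a_i$. Thus, for every $s\ge t_i$,

$$\sigma_s(a_{i-1})\le\sigma_s(a_i)+2\eta\sqrt\tau,\qquad \|\mathbf P_s(\mathbf d_{a_{i-1}}-\theta_i\mathbf d_{a_i})\|\le\eta\sqrt\tau.$$

Put $\theta_f=\prod_i\theta_i$ and telescope, using $L\eta=\varepsilon$. For every $s\ge t_m$,

$$\sigma_s(e)\le\sigma_s(f)+2\varepsilon\sqrt\tau,\qquad \|\mathbf P_s(\mathbf d_e-\theta_f\mathbf d_f)\|\le\varepsilon\sqrt\tau.$$

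Taking $s=T+1$ gives (7). Taking $s=t_m$, where $\sigma_s(f)\le\sqrt\tau$, gives

$$\|\mathbf d_e-\theta_f\mathbf d_f\|\le\varepsilon\sqrt\tau+\sigma_s(e)+\sigma_s(f)\le(2+3\varepsilon)\sqrt\tau.\qquad■$$

*Proof of Theorem 1:*

*Memory.* A hierarchy has $O(L)$ buckets at any time. Each holds at most $qN$ closures, or $kN$ if it was produced by the seed. A sieve has at most $\lceil k/p\rceil\le2k/p$ phases, and $q\le2p/\varepsilon$. It therefore stores

$$O(kNL/\varepsilon)=O\big(kb^2(L/\varepsilon)^{10}\big)$$

closures. There are $O(\varepsilon^{-1}\log(20k))=O(L/\varepsilon)$ sieves at any time, which proves the memory bound.

*A sieve that returns $k$ closures.* Let $\lambda=\log(1+\tau)$. Suppose a phase accepts $j\le p$ closures. Its reference set $\mathsf S$ consists of all closures accepted in earlier phases. By (2), each of the $j$ closures has squared norm above $\tau$ in $\mathcal B_{T+1}+\mathsf S$. By (F2), together they increase $g$ by at least

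$$\log(1+j\tau)\ge(1-\varepsilon)j\lambda.$$

This inequality is immediate for $j\le1$. For $j\ge2$, it follows from $j\tau\le2\varepsilon$ and $\log(1+x)\ge x-x^2/2$. Each closure added during completion contributes at least $\lambda$. Hence

$$|\mathsf A|=k\quad\Longrightarrow\quad g(\mathsf A)\ge(1-\varepsilon)k\lambda.\tag{9}$$

*A sieve that returns fewer closures.* Take norms in $\mathcal B_{T+1}+\mathsf A$. This network contains every reference set, so (6) holds in it by (F1). Each closure stored by the sieve but outside $\mathsf A$ has norm at most $\sqrt\tau$.

Let $e$ be a discarded closure, and consider the $q$ closures given by Lemma 3. If one lies outside $\mathsf A$, then (6) gives $\|\mathbf d_e\|\le3(1+\varepsilon)\sqrt\tau$.

Otherwise all $q$ lie in $\mathsf A$, so $q<k$ and hence $q\ge1/\tau$. Sending flow $\theta_f\sqrt{w(f)}/q$ along each of them shows, by (F1), that

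$$\Big\|\frac1q\sum_f\theta_f\mathbf d_f\Big\|^2\le\frac1q\le\tau.$$

Averaging (6) over $f$ again gives $\|\mathbf d_e\|\le3(1+\varepsilon)\sqrt\tau$.

Put $K=9(1+\varepsilon)^2$. Every closure outside $\mathsf A$ thus has squared norm at most $K\tau$. Adding an optimal set to $\mathsf A$ and applying (F2), we obtain

$$|\mathsf A|<k\quad\Longrightarrow\quad g^*\le g(\mathsf A)+k\log(1+K\tau)\le g(\mathsf A)+Kk\lambda.\tag{10}$$

*Part (i).* Write $\Lambda=\Lambda_{T+1}$. By (2), some closure has squared norm at least $\tau_{T+1}$ in $\mathcal B_{T+1}$. By (7) for the seed, none has norm above $(1+2\varepsilon)\sqrt{\tau_{T+1}}$. Therefore

$$\Lambda\le g^*\le(1+2\varepsilon)^2k\Lambda.$$

Let $\lambda$ be the largest integer power of $1+\varepsilon$ not exceeding $g^*/((K+1)k)$. Then

$$\frac{\Lambda}{20k}\le\frac{g^*}{10(1+\varepsilon)^3k}\le\lambda\le\Lambda,$$

so the sieve for $\lambda$ exists at the end. By (9) or (10), its output has gain at least

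$$\frac{1-\varepsilon}{10(1+\varepsilon)^3}\,g^*\ge\Big(\frac1{10}-\varepsilon\Big)g^*.$$

*Part (ii).* Let $x_1\ge\dots\ge x_k$ be the largest norms in $\mathcal B_{T+1}$ among all closures, and let $y_1\ge\dots\ge y_k$ be the largest among stored closures. Put $X=\sum x_i^2$ and $Y=\sum y_i^2$. By (F2), $\log(1+X)\le g^*\le X$. Hence $X\le0.52\varepsilon$.

Choose the smallest integer power $\lambda$ of $1+\varepsilon$ for which $\tau=e^\lambda-1\ge X/k$. Then $\tau\le1.2X/k\le\varepsilon/k$, so $p=q=k$. Also $\lambda\ge\Lambda/k$, because $\tau_{T+1}\le X$.

If $\lambda\le\Lambda$, the sieve for $\lambda$ exists. It cannot accept $k$ closures, since their squared norms would sum to more than $X$. It therefore has a single phase, with empty reference set. If $\lambda>\Lambda$, we use the seed instead.

In either case, (7) holds in $\mathcal B_{T+1}$ with $k$ stored closures for each discarded one. Either the $i$ largest closures are all stored, or one of them has $k$ such replacements. Thus $y_i\ge x_i-2\varepsilon\sqrt\tau$ for every $i$, and

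$$\sqrt Y\ge\sqrt X-2\varepsilon\sqrt{k\tau}\ge(1-2.2\varepsilon)\sqrt X.$$

By (F2) and $Y\le0.52\varepsilon$,

$$g(\widehat{\mathsf S})\ge\log(1+Y)\ge(1-0.26\varepsilon)(1-4.4\varepsilon)X\ge(1-5\varepsilon)g^*.\qquad■$$

### C. Proof of Theorem 2

We describe streams by *scripts* on $b$ registers, each holding a vertex. An instruction does one of the following:

- puts a fresh vertex in a register;
- identifies the vertices in two registers;
- joins them by a backbone edge of given resistance;
- offers a closure between them.

Let $\bar R(e)$ be the effective resistance across $e$ in the final backbone, after all identifications. It is finite in every script below.

To realize a script, let pose $v_i$ belong to register $i\bmod b$, and spend one round of $b$ new poses on each instruction. Join consecutive poses with weight $\zeta$. Join $v_i$ to $v_{i-b}$ with weight $1/\zeta$, unless its register is being refreshed. Realize an identification by an edge of weight $1/\zeta$ within the round. Give every closure weight $\omega$. The result is a sliding window of width $b$.

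The final reduced backbone matrix has the form $\mathbf Y_\zeta=\mathbf Y_0+\zeta^{-1}\mathbf Y_1+\zeta\mathbf Y_2$, with all $\mathbf Y_i\succeq\mathbf 0$. For $\mathbf d$ in the range of $\mathbf Y_0+\mathbf Y_1$, as $\zeta\to0$,

$$\mathbf d^\top\mathbf Y_\zeta^{-1}\mathbf d=\max_{\mathbf x}\big(2\mathbf d^\top\mathbf x-\mathbf x^\top\mathbf Y_\zeta\mathbf x\big)\ \longrightarrow\ \max_{\mathbf x\in\ker\mathbf Y_1}\big(2\mathbf d^\top\mathbf x-\mathbf x^\top\mathbf Y_0\mathbf x\big).\tag{11}$$

For the lower limit, substitute a maximizer of the right side. For the upper limit, drop $\zeta\mathbf Y_2$ and work on the range of $\mathbf Y_0+\mathbf Y_1$. There the maximizers are bounded, and their limit points lie in $\ker\mathbf Y_1$.

For the incidence vector of $e$, the right side of (11) equals $\bar R(e)$. By (F2), taking $\zeta$ and $\omega$ small makes $g(\mathsf S)/\omega$ arbitrarily close to $\sum_{e\in\mathsf S}\bar R(e)$, uniformly over any finite family of scripts. Each construction below uses a finite family, so we fix $\zeta,\omega$ in advance and argue with this sum. Taking $\omega$ small also makes $g^*$ arbitrarily small.

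A script can end by *imposing* any real function $\phi$ on its current vertices. It identifies vertices with equal values, and joins consecutive values by a resistance equal to their difference. Then $\bar R(u,v)=|\phi(u)-\phi(v)|$.

*Part (i).* We adapt the girth argument for spanners [15]. Take a simple graph on $b$ vertices with $m$ edges and no cycle of length at most $h$. Offer $k$ closures on each edge.

Then choose an edge $xy$ uniformly at random. Let $\phi$ be the distance from $x$ after deleting $xy$, truncated at $h$, and impose $\phi$. The closures on $xy$ have value $h$, and all others have value at most $1$. So the optimum is $kh$.

The buffer is independent of $xy$, so it contains at most $M/m$ closures on that edge in expectation. The ratio is therefore at most

$$\frac{k+hM/m}{kh}=\frac1h+\frac{M}{km}.$$

A tree allows arbitrarily large $h$, with $m=b-1$. A balanced complete bipartite graph allows $h=3$, with $m=\lfloor b^2/4\rfloor$.

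*Part (ii).* We use layered graphs with unique shortest paths. They are built from Behrend's sphere argument [16], as in lower bounds for additive spanners [17].

Fix an integer $r>2/\delta$, and write $[n]=\{1,\dots,n\}$. By the pigeonhole principle, some set $\mathsf D\subseteq[n]^r$ of at least $n^{r-2}/r$ vectors has a common Euclidean norm.

For $1\le j<h$, let $\mathcal J_j$ have layers $0,\dots,j$, each a copy of $[hn]^r$. For each $\mathbf x\in[n]^r$ and $\mathbf a\in\mathsf D$, include the path that visits $\mathbf x+i\mathbf a$ in layer $i$. There are $Q\ge n^{2r-2}/r$ such paths, and they have two properties.

- They are edge-disjoint, because an edge determines $\mathbf a$ and $\mathbf x$.
- Each is the only path of length at most $j$ between its ends. Any such path takes $j$ steps from $\mathsf D$ with average $\mathbf a$, and strict convexity of the Euclidean ball forces every step to equal $\mathbf a$.

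Choose $n=\lfloor(b/(2h^{r+2}))^{1/r}\rfloor$. For fixed $h$ and $r$, we have $Q=\Omega(b^{2-2/r})$. So $Q>M$ when $b$ is large.

We now build, against the deterministic policy and from any of its states, a subscript of *order $j$* with three properties:

1. It ends with vertices $z_0,\dots,z_j$, and every vertex that it created has been identified with one of them.
2. At least $k$ of the closures that it offered join $z_0$ to $z_j$.
3. Each of its closures still in the buffer joins some $z_i$ and $z_{i'}$ with $|i-i'|\le1$.

For order $1$, offer $k$ closures between two fresh vertices.

For order $j+1$, create the vertices of $\mathcal J_j$. For each of its $Q$ paths in turn, run a subscript of order $j$, and identify $z_0,\dots,z_j$ with the vertices of that path. This frees the subscript's registers. Its surviving closures are now loops or lie on edges of that path.

Since $Q>M$, some path $\pi$ has no closure of its subscript left in the buffer. Delete the edges of $\pi$ from $\mathcal J_j$, and let $\phi$ be the distance from the first vertex of $\pi$, truncated at $j+1$. By uniqueness, the last vertex of $\pi$ has value $j+1$. By edge-disjointness, $\phi$ changes by at most $1$ across every surviving closure of the $Q$ subscripts.

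Create fresh vertices $z_0,\dots,z_{j+1}$, and identify each vertex $v$ of $\mathcal J_j$ with $z_{\phi(v)}$. All three properties now hold for order $j+1$.

Order $h$ uses at most

$$(h-1)(h^{r+1}n^r+h+1)+2\le2h^{r+2}n^r\le b$$

registers, and it offers $kQ^{h-1}\le kb^{2h}$ closures. Finish by imposing $\phi(z_i)=i$. The optimum is $kh$, while any $k$ stored closures have total value at most $k$. Since the policy is deterministic, this construction defines a single fixed stream. ■

### D. Proof of Theorem 3

Nearly orthogonal vectors are a standard source of streaming lower bounds in high dimension [18]; see also [10]. We show that a planar sliding window can generate them.

Use the registers of Appendix C, now holding points of $\mathbb R^2$. An edge with information $\zeta^{-1}\mathbf a\mathbf a^\top+\zeta\mathbf I$ enforces $\mathbf a^\top(\mathbf x_u-\mathbf x_v)=0$ in the limit (11). We call it a *tie along $\mathbf a$*. Registers are copied with information $\zeta^{-1}\mathbf I$, consecutive poses are joined with $\zeta\mathbf I$, and closures have information $\omega\mathbf I$.

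As $\zeta,\omega\to0$, the quantity $g/\omega$ again becomes additive. Each closure contributes the trace of the covariance of its relative position under the final backbone.

Let $D=b-3$. One register holds the anchor $(0,0)$. For $i\in[D]$, register $i$ holds $(0,\xi_i)$, where the $\xi_i$ are independent standard Gaussians. To create it, tie a fresh pose to the anchor along $(1,0)$ and give that edge unit information along $(0,1)$.

The two remaining registers are a temporary register and an accumulator, which starts as a copy of the anchor. Suppose the accumulator holds $(c,0)$, and let $s_i\in\{\pm1\}$.

1. Refresh the temporary register. Tie it to the accumulator along $(1,0)$ and to register $i$ along $(0,1)$. It now holds $(c,\xi_i)$.
2. Refresh the accumulator. Tie it to the temporary register along $(1,s_i)$ and to the anchor along $(0,1)$. It now holds $(c+s_i\xi_i,0)$.

Each new pose receives exactly two independent constraints, so these steps do not constrain $\boldsymbol\xi$. The accumulator can therefore be made to hold any signed sum of the $\xi_i$.

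Let $m=\lfloor e^{\alpha D/8}\rfloor$. By Hoeffding's inequality, two independent uniform vectors $\mathbf s,\mathbf s'\in\{\pm1\}^D$ violate

$$(\mathbf s^\top\mathbf s')^2\le\alpha D^2/2$$

with probability at most $2e^{-\alpha D/4}$. A union bound gives $m$ sign vectors that satisfy this inequality pairwise. For each of them, reset the accumulator, compute $(\mathbf s^\top\boldsymbol\xi,0)$, and offer $k$ closures between the accumulator and the anchor register.

Now choose one of these vectors, $\mathbf s^*$, uniformly at random. For $i=2,\dots,D$, compute $s_i^*\xi_i-s_1^*\xi_1$ and tie the result to the anchor along $(1,0)$. This conditions $\boldsymbol\xi$ to lie on the line through $\mathbf s^*$, so

$$\operatorname{Var}(\mathbf s^\top\boldsymbol\xi)=(\mathbf s^\top\mathbf s^*)^2/D.$$

The $k$ closures for $\mathbf s^*$ have value $D$, and all others have value at most $\alpha D/2$. The buffer contains at most $M/m$ closures for $\mathbf s^*$ in expectation. Hence

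$$\alpha\le\frac\alpha2+\frac{M}{km},$$

which gives $M\ge\alpha km/2$. The stream contains $km$ closures in total. ■

## References

[1] R. Vafaee and U. A. Khan, "Streaming loop-closure selection under memory constraints in graph-SLAM," in *Proc. IEEE ICRA*, 2026.

[2] K. Khosoussi, M. Giamou, G. S. Sukhatme, S. Huang, G. Dissanayake, and J. P. How, "Reliable graphs for SLAM," *Int. J. Robotics Research*, vol. 38, no. 2–3, pp. 260–298, 2019.

[3] J. A. Placed and J. A. Castellanos, "A general relationship between optimality criteria and connectivity indices for active graph-SLAM," *IEEE Robotics and Automation Letters*, vol. 8, no. 2, pp. 816–823, 2022.

[4] H. Li, S. Patterson, Y. Yi, and Z. Zhang, "Maximizing the number of spanning trees in a connected graph," arXiv:1804.02785, 2018.

[5] N. Buchbinder, M. Feldman, and R. Schwartz, "Online submodular maximization with preemption," *ACM Trans. Algorithms*, vol. 15, no. 3, 2019.

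[6] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," in *Proc. KDD*, 2014.

[7] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi, "Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity," in *Proc. ICML*, 2019.

[8] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, "The one-way communication complexity of submodular maximization with applications to streaming and robustness," arXiv:2003.13459, 2020.

[9] B. Mirzasoleiman, A. Karbasi, and A. Krause, "Deletion-robust submodular maximization: Data summarization with 'the right to be forgotten'," in *Proc. ICML*, 2017.

[10] P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei, "Composable core-sets for determinant maximization problems via spectral spanners," in *Proc. SODA*, 2020.

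[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[12] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits and Systems I*, vol. 60, no. 1, 2013.

[13] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, no. 4, pp. 606–635, 2004.

[14] R. M. Foster, "The average impedance of an electrical network," in *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 1949.

[15] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete & Computational Geometry*, vol. 9, 1993.

[16] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. National Academy of Sciences*, vol. 32, 1946.

[17] A. Abboud and G. Bodwin, "The 4/3 additive spanner exponent is tight," *J. ACM*, vol. 64, no. 4, 2017.

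[18] P. K. Agarwal and R. Sharathkumar, "Streaming algorithms for extent problems in high dimensions," *Algorithmica*, vol. 72, 2015.
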